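# Zero-Delay Coding with a Finite Alphabet: An Unbounded Worst-Case Loss for Linear Time-Invariant Decoders and a Sharp Bound for Log-Concave Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derpich and Østergaard showed that Gaussian stationary sources can be coded with zero delay within 1.254 bits/sample of the causal stationary rate-distortion function $\overline{R_c^{it}}(D)$. Their scheme uses linear time-invariant (LTI) filters and a quantizer with infinitely many levels. We study how much of this result survives when the alphabet is finite.

We first prove that none of it survives if the decoder remains LTI. For every $\varepsilon>0$ we construct a distortion $D$ and a sequence of stationary Gaussian autoregressive sources with $\overline{R_c^{it}}(D)<\varepsilon$. For every fixed $N$, the least distortion of an $N$-level code with an LTI decoder tends to infinity along this sequence. The encoder is arbitrary and may use dither and any fixed look-ahead.

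We then allow arbitrary decoders, with an encoder that observes the whole past of the source. We consider sources obtained by minimum-phase filtering of i.i.d. log-concave innovations, and evaluate $\overline{R_c^{it}}$ for the Gaussian source with the same spectrum. A deterministic $N$-letter zero-delay code attains $D$ whenever $\overline{R_c^{it}}(D)<\frac12\log_2(1/\delta_N)$, where $\delta_N$ is the $N$-level quantization error of the unit-variance Laplace law. For every $N\ge2$, this threshold is the best possible for the class. The resulting excess rate is at most $\frac12\log_2\frac92\simeq1.085$ bits/sample. As $D\to0$ it tends to exactly this value for Laplace innovations, and to $0.722$ bits/sample for Gaussian ones. For Gaussian sources alone, the best constant valid at all distortions lies between $1$ and $1.085$.

## I. Introduction

A zero-delay code must reproduce each sample before the next one is observed. If the channel carries one of $N$ letters per sample, the code cannot use long codewords for rare events, because it has no time to buffer them. This restriction is serious for sources with memory, since a quantizer overload affects every later prediction.

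Most of the theory of causal coding allows variable-length words. Neuhoff and Gilbert [2] solved the memoryless case, and Linder and Zamir [3] showed that the high-resolution loss of entropy-coded causal codes is 0.254 bits/sample. For Gaussian stationary sources at all rates, Derpich and Østergaard [1] proved that the optimal zero-delay rate satisfies

$$R_{zd}^{op}(D)\le \overline{R_c^{it}}(D)+\tfrac12\log_2\tfrac{2\pi e}{12}+1 . \tag{1}$$

They place LTI filters around an additive white Gaussian noise (AWGN) channel, and then replace the channel by a dithered uniform quantizer and a prefix code. Similar bounds hold in linear-quadratic control [4], [5], even with a time-invariant prefix code [6]. These quantizers have infinitely many levels, so they never overload.

Less is known for finite alphabets. Nair and Evans [7] showed that a fixed finite quantizer cannot stabilize an *unstable* system driven by unbounded noise. The exact number of letters that an adaptive quantizer needs for stabilization was found in [8]. Fixed-rate schemes for vector Gauss-Markov sources were studied in [9]. Closest to our positive results is the work of Khina *et al.* [10]. They observed that interval quantizers keep the conditional law of a first-order system log-concave, and used this to find the optimal greedy quantizers. We know of no published fixed-length counterpart of (1) for general spectra.

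In this paper, we first show that the architecture of [1] admits no such counterpart. With an LTI decoder, no function of $\overline{R_c^{it}}(D)$ bounds the number of levels required, even if the distortion may exceed $D$ by any fixed factor (Theorem 1). Unlike those in [7], our sources are stationary and have arbitrarily small rate.

We then show that the obstacle lies in the decoder and not in the alphabet. We prove that the Laplace law is the hardest log-concave law to quantize at every number of levels (Theorem 2). We also show that such a guarantee suffices for a quantizer to replace the AWGN channel, although its error is neither white nor independent of its input. For minimum-phase sources with i.i.d. log-concave innovations, this gives the exact worst-case value of an $N$-letter alphabet (Theorem 3), and the exact high-resolution loss of each source (Theorem 4).

Section II fixes the model. Sections III to V state the results, Section VI gives an example, and Section VII concludes. The longer proofs are in Sections VIII to XI. The Appendix states the standard facts (A1)–(A4) that we use.

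### Notation

The variable $z$ denotes the unit *delay*. $H^2$ is the space of power series with real square-summable coefficients, with norm $\|\cdot\|$. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{j\omega})\,d\omega$ and $x^k=(x_1,\dots,x_k)^T$. The symbol $\oplus$ forms block-diagonal matrices, and $\preceq$ is the semidefinite order. A random variable is *log-concave* if it is constant or has a log-concave density. Its $N$-level quantization error is

$$e_N(v)=\min_{c_1,\dots,c_N}\mathrm E\min_i(v-c_i)^2 .$$

## II. Preliminaries

**Definition 1.** A *log-concave linear source* is a process
$$x_k=\sum_{i\ge0}g_i\,\xi_{k-i},$$
where $G=\sum_i g_iz^i\in H^2$ is outer (minimum phase), and the innovations $\xi_k$ are i.i.d. copies of a log-concave variable $\xi$ with zero mean and unit variance.

Such a source has spectral density $S=|G|^2$ and variance $\sigma_x^2=\|G\|^2$. By (A3), $g_0^2=\exp\langle\ln S\rangle$, and $x_{-\infty}^k$ determines $\xi_{-\infty}^k$. Every zero-mean Gaussian stationary source with a spectral density and finite differential entropy rate is of this form.

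As in [1, Def. 1], the encoder observes the whole past. The distortion of a code is $\limsup_n\frac1n\sum_{k=1}^n\mathrm E(x_k-y_k)^2$. We denote by $\nu$ any shared randomness independent of the source.

**Definition 2.** An *$N$-letter zero-delay code* sends, at each time $k\ge1$, a letter $q_k\in\{1,\dots,N\}$ that is a function of $(x_{-\infty}^k,\nu)$. Its output $y_k$ is a function of $(q^k,\nu)$. Both functions may depend on $k$. The code is *deterministic* if it does not use $\nu$.

Let $D_N$ be the infimum of the distortions of these codes. The fixed-length operational rate $R_{fl}^{op}(D)$ is the least value of $\log_2N$ for which some such code has distortion at most $D$. We do not require $N$ to be a power of two.

Our benchmark is always the function $\overline{R_c^{it}}$ of the *Gaussian* source with spectral density $S$. By [1, Def. 6 and proof of Lemma 3],

$$\overline{R_c^{it}}(D)=\inf\Big\{\tfrac12\Big\langle\log_2\Big(1+\frac{|W|^2S}{S_u}\Big)\Big\rangle:\ \|(1-W)G\|^2+\langle S_u\rangle\le D\Big\}, \tag{2}$$

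where $W$ ranges over causal stable filters and $S_u$ over noise spectral densities. If $R(D)$ is Shannon's function for that Gaussian source, then $R(D)\le\overline{R_c^{it}}(D)\le R(D)+\frac12$ [1, Thm. 4].

We record three elementary facts. First, the choice $W=1-D/\sigma_x^2$, $S_u=WD$ and Jensen's inequality give

$$\overline{R_c^{it}}(D)\le\tfrac12\log_2(\sigma_x^2/D),\qquad 0<D<\sigma_x^2 . \tag{3}$$

Second, $\exp\langle\ln(S+D)\rangle\to g_0^2$ as $D\to0$, by monotone convergence. The choice $W=1$, $S_u=D$ and Shannon's lower bound therefore give

$$\overline{R_c^{it}}(D)=\tfrac12\log_2(g_0^2/D)+o(1),\qquad D\to0 . \tag{4}$$

Third, given $(\xi_{-\infty}^{k-1},\nu)$, the output $y_k$ takes at most $N$ values, while $x_k$ is a translate of $g_0\xi_k$. Hence

$$D_N\ge g_0^2\,e_N(\xi). \tag{5}$$

## III. Unbounded Loss of Linear Time-Invariant Decoders

The decoder of [1] subtracts the dither from the quantizer output and filters the result. Our lower bound covers a wider class.

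**Definition 3.** An *additive $N$-letter code with look-ahead $\tau\ge0$* sends letters $q_k\in\{1,\dots,N\}$ that are arbitrary, possibly time-varying, functions of $(x_{-\infty}^{k+\tau},\nu)$. Its output is

$$y_k=\sum_{i=1}^k h_{k-i}(q_i)+w_k, \tag{6}$$

where the maps $h_0,h_1,\ldots:\{1,\dots,N\}\to\mathbb R$ are arbitrary and $w_k$ is a function of $\nu$.

Thus each letter launches its own impulse response, which need not be stable. A quantizer with levels $c_1,\dots,c_N$ followed by an LTI filter is the case $h_k(a)=h_kc_a$. The levels need not be uniformly spaced.

The class also contains decoders in which the letters drive a time-invariant machine with $L$ states, whose output is then filtered. To see this, regard the pair (state, letter) as one of $LN$ letters. This covers backward-adaptive quantizers with finitely many states, trellis decoders and periodically varying filters.

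**Theorem 1.** *For every $\varepsilon>0$ there exist $D>0$ and a sequence of stationary Gaussian autoregressive sources such that:*

1. *every source in the sequence has $\overline{R_c^{it}}(D)<\varepsilon$;*
2. *for every fixed $N$ and $\tau$, the infimum of the distortions of additive $N$-letter codes with look-ahead $\tau$ tends to infinity along the sequence.*

The proof is in Section VIII. The encoder, the levels and the filters may all be redesigned for each source. The argument uses compactness, and it gives no rate of divergence.

**Remark 1.** The spectral factors of these sources converge to $\exp\big(\beta\frac{1+z}{1-z}\big)$ for a small $\beta>0$. This limit has no pole in the unit disk, so there is no exponentially growing mode on which to run the argument of [7]. We use instead the fact that a nonzero analytic function of polynomial growth in the disk can vanish only to a finite exponential order at $z=1$. The same fact lies behind the classical non-cyclicity of the atomic inner function in Bergman spaces [11].

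## IV. The Worst Log-Concave Input to a Scalar Quantizer

Let $\delta_N$ be the value of $e_N$ for the unit-variance Laplace law. For example, $\delta_2=\frac12$ and $\delta_3=1-2/e$; see [12] for the optimal quantizers.

**Theorem 2.** *For every $N\ge1$ and every log-concave $v$,*

$$e_N(v)\le\delta_N\operatorname{Var}(v),\qquad\text{and}\qquad \delta_N\le\frac{9}{2(N+1)^2}. \tag{7}$$

No symmetry of $v$ is assumed. The proof transports a quantizer for the exponential law to each side of the mean of $v$. For $\mathbf u=(u_1,\dots,u_n)$ with $0\le u_1<\dots<u_n$, put

$$\Phi(\mathbf u)=\frac12\int_0^\infty\min_i(x-u_i)^2e^{-x}dx .$$

**Lemma 1.** *Let $v$ have a log-concave density, let $c\in\mathbb R$, and suppose $u_1\le1$. There are points $c_1,\dots,c_n$, with $c_1=c$ if $u_1=0$, such that*

$$\mathrm E\big[\min_i(v-c_i)^2\,\mathbf 1\{v>c\}\big]\le\Phi(\mathbf u)\,\mathrm E(v-c)_+^2 .$$

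Both results are proved in Section IX.

## V. Sharp Bounds to $R_{fl}^{op}$ from $\overline{R_c^{it}}$

### A. Replacing the AWGN Channel

Consider a test channel that filters the innovations by $B$, adds unit-variance white noise, and filters the sum by $\Omega$. The next lemma, proved in Section X, matches its distortion with a finite alphabet.

**Lemma 2.** *Consider a log-concave linear source. Suppose that $\kappa_0,\kappa_1\in(0,1)$ satisfy*

$$e_N(a\xi+r)\le\kappa_0a^2+\kappa_1\operatorname{Var}(r) \tag{8}$$

*for every real $a$ and every log-concave $r$ independent of $\xi$. Let $B,\Omega,\Omega B\in H^2$, put $b_0=B(0)$ and $K=\exp\langle\ln(1+|B|^2)\rangle$, and suppose that*

$$\frac{\kappa_0}{1-\kappa_0}\,b_0^2+\frac{\kappa_1}{1-\kappa_1}\,(K-1-b_0^2)\le1 . \tag{9}$$

*Then for every $n$ there is a deterministic $N$-letter zero-delay code for $x^n$ with*

$$\sum_{k=1}^n\mathrm E(x_k-y_k)^2\le n\big(\|G-\Omega B\|^2+\|\Omega\|^2\big)+\sum_{k=1}^n\sum_{i\ge k}g_i^2 . \tag{10}$$

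The last term in (10) is $o(n)$.

Suppose that for each $n$ we have a code of length $n$ with total error at most $nD+o(n)$. Use these codes on consecutive blocks of lengths $1,2,3,\dots$. The first $n$ blocks have total error at most $Dn(n+1)/2+o(n^2)$, and an unfinished block contributes $O(n)$. The concatenated code therefore has zero delay and distortion at most $D$.

### B. The Exact Threshold for Every Alphabet Size

**Theorem 3.** *Let $N\ge2$. For every log-concave linear source, a deterministic $N$-letter zero-delay code with distortion at most $D$ exists whenever*

$$\overline{R_c^{it}}(D)<\tfrac12\log_2(1/\delta_N). \tag{11}$$

*For each $N$, this statement becomes false if the right-hand side is increased, even when shared randomness is allowed. Moreover, for every log-concave linear source and every $D>0$,*

$$R_{fl}^{op}(D)\le\overline{R_c^{it}}(D)+\tfrac12\log_2\tfrac92\le R(D)+\log_23 . \tag{12}$$

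*Proof.* By (A1) and Theorem 2, (8) holds with $\kappa_0=\kappa_1=\delta_N$. Condition (9) then reads $K\le1/\delta_N$.

Choose $W$ and $S_u$ feasible in (2), with rate below the right-hand side of (11). For block length $n$, let $\Omega$ be outer with $|\Omega|^2=S_u+1/n$, and let $B=WG/\Omega$. Then $B\in H^2$, because $1/\Omega$ is bounded. Also $K\le1/\delta_N$ and
$$\|G-\Omega B\|^2+\|\Omega\|^2\le D+1/n .$$
Lemma 2 and concatenation give the code.

For sharpness, take $G=1$ with Laplace innovations, and let $K'>1/\delta_N$. Any $D\in(1/K',\delta_N)$ has $\overline{R_c^{it}}(D)<\frac12\log_2K'$ by (3), and is unattainable by (5).

Finally, let $N=\big\lfloor\frac3{\sqrt2}\,2^{\overline{R_c^{it}}(D)}\big\rfloor$, which is at least $2$. By (7),
$$1/\delta_N\ge\tfrac29(N+1)^2>2^{2\overline{R_c^{it}}(D)} .$$
So (11) holds, and (12) follows. ∎

**Remark 2.** One bit per sample suffices whenever $\overline{R_c^{it}}(D)<\frac12$. Taking $\varepsilon\le\frac12$ in Theorem 1, a one-bit code attains $D$ on every source of that sequence, whereas additive codes of any fixed size have unbounded distortion.

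**Remark 3.** Any distortion below $\sigma_x^2$ needs at least two letters, while $\overline{R_c^{it}}(D)\to0$ as $D\uparrow\sigma_x^2$ by (3). Hence the constant $1.085$ in (12) cannot be lowered below $1$ for any source. In particular, the best constant for Gaussian sources lies in $[1,1.085]$. We do not determine it.

### C. High Resolution

The bound in Remark 3 comes from the integrality of $N$. The next result, proved in Section XI, gives the loss that remains when integrality no longer matters.

**Theorem 4.** *For a log-concave linear source whose innovations have density $f$, put $J=\frac1{12}\big(\int f^{1/3}\big)^3$. Then*

$$\lim_{N\to\infty}N^2D_N=g_0^2J,\qquad \lim_{D\to0}\big[R_{fl}^{op}(D)-\overline{R_c^{it}}(D)\big]=\tfrac12\log_2J .$$

For Laplace innovations $J=\frac92$, so the first inequality in (12) is sharp for *every* spectrum allowed by Definition 1. For Gaussian innovations $J=\sqrt3\pi/2$, and the limit is $0.722$ bits/sample.

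The value $g_0^2J/N^2$ is the classical estimate for predictive coding, obtained by neglecting the quantization error in the loop [13]. Theorem 4 shows that it is attained despite overload, with no condition on the spectrum beyond $\langle\ln S\rangle>-\infty$.

## VI. Example

Source 1 of [1] is $x_k=0.9x_{k-1}+\xi_k$ with unit-variance Gaussian innovations. It has $\overline{R_c^{it}}(D)=\frac12\log_2(0.81+1/D)$ for $D\le\sigma_x^2$. The table compares guaranteed distortions at equal numbers of bits. The first guarantee is for variable-length words of that average length.

| Bits/sample | Guaranteed by (1) | Guaranteed by (7) and (11) | Fixed-length lower bound (5) |
|---|---|---|---|
| 1 | none | 0.841 | 0.363 |
| 2 | 0.500 | 0.211 | 0.117 |
| 3 | 0.096 | 0.059 | 0.034 |

## VII. Conclusions

The infinite alphabet in the scheme of [1] cannot be replaced by a finite one whose size depends only on the rate. No redesign of the filters, the levels or the encoder changes this, and neither does a bounded number of decoder states.

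With an unrestricted decoder, a deterministic fixed-length code operates within 1.085 bits/sample of $\overline{R_c^{it}}(D)$ for every log-concave linear source. The threshold behind this bound is optimal for that class at every alphabet size. The optimal threshold for Gaussian innovations alone, and the rate of divergence in Theorem 1, remain open.

## VIII. Proof of Theorem 1

### A. The Sources

Put $\beta=\varepsilon/3$ and $D=1+2/\beta$, and let $\rho_n\uparrow1$. The function
$$\exp\Big(-\beta\,\frac{1+\rho_nz}{1-\rho_nz}\Big)$$
is analytic in a neighborhood of the closed unit disk, and its modulus on that disk lies strictly between $0$ and $1$. Let $A_n$ be a Taylor polynomial of this function that is within $1/n$ of it and satisfies $0<|A_n|<1$ on the closed disk.

The $n$-th source is Gaussian with $G_n=1/A_n$. It is stationary and autoregressive, with $|G_n|>1$ and $\langle\ln|G_n|\rangle=\ln G_n(0)=\beta$. Moreover, coefficient by coefficient,

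$$G_n\to G_\infty:=\exp\Big(\beta\,\frac{1+z}{1-z}\Big). \tag{13}$$

In (2), take $W=1-A_n$ and $S_u=2/\beta$. The distortion equals $D$. Since $|W|\le2$, we have $1+|W|^2S/S_u\le|G_n|^2(1+2\beta)$. The rate is therefore at most $2\beta/\ln2<\varepsilon$, which proves the first claim.

Suppose that the second claim fails for some $N$ and $\tau$. After passing to a subsequence, each source then has an additive code with distortion below a common constant $C$. We derive a contradiction.

### B. Changing One Innovation

Fix one source and its code, and put $d_k=\mathrm E(x_k-y_k)^2$. Choose $\ell\ge1$ so that $\sum_{k\le m}d_k\le Cm$ for all $m\ge\ell$. Then

$$\frac1\ell\sum_{j=1}^{\ell}\sum_{k\ge0}\frac{d_{j+k}}{(k+1)^3}\le C\sum_{k\ge0}\frac{\ell+k}{\ell\,(k+1)^3}\le2C .$$

Fix a $j$ for which the inner sum on the left is at most $2C$.

Replace $\xi_{j+\tau}$ by an independent copy, keeping $\nu$ and all other innovations unchanged. Mark the resulting variables with primes. Then $q'_k=q_k$ for $k<j$, and $t=\xi_{j+\tau}-\xi'_{j+\tau}$ is $\mathcal N(0,2)$.

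For $a=1,\dots,N$, define the formal power series

$$p_a=\sum_{k\ge0}\big(\mathbf 1\{q_{j+k}=a\}-\mathbf 1\{q'_{j+k}=a\}\big)z^k,\qquad H_a=\sum_{k\ge0}h_k(a)z^k ,$$

and collect them in vectors $\mathbf p$ and $\mathbf H_n$. Let $U=\sum_kU_kz^k$, where
$$U_k=(x_{j+k}-y_{j+k})-(x'_{j+k}-y'_{j+k}).$$
The terms $w_k$ cancel in (6), so almost surely

$$t\,z^\tau G_n-U=\mathbf H_n^T\mathbf p . \tag{14}$$

Put $\|U\|_*^2=\sum_kU_k^2/(k+1)^3$. The primed and unprimed systems have the same law, so $\mathrm E\|U\|_*^2\le8C$.

For an integer $m\ge1$, let $\gamma_m=\Pr(m\le t\le m+1)$. This number is positive and does not depend on $n$. By Markov's inequality, (14) has a realization $(t_m^{(n)},\mathbf p_m^{(n)},U_m^{(n)})$ with

$$m\le t_m^{(n)}\le m+1,\qquad\|U_m^{(n)}\|_*^2\le16C/\gamma_m .$$

### C. Eliminating the Decoder

By a diagonal argument, we may assume that for every $m$ these triples converge coefficientwise, as $n\to\infty$, to a triple $(t_m,\mathbf p_m,U_m)$. Then $t_m\ge m$, the coefficients of $\mathbf p_m$ lie in $\{0,\pm1\}$, and $\|U_m\|_*<\infty$.

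The filters $\mathbf H_n$ need not converge. Nevertheless, for any finite sum with formal power series $\Lambda_i$ as weights,

$$\sum_i\Lambda_i\mathbf p_{m_i}=\mathbf 0\quad\Longrightarrow\quad\sum_i\Lambda_i\big(t_{m_i}z^\tau G_\infty-U_{m_i}\big)=0 . \tag{15}$$

To see this, fix $T$. The coefficients of $\mathbf p_{m_i}^{(n)}$ are integers, so $\mathbf p_{m_i}^{(n)}\equiv\mathbf p_{m_i}\pmod{z^T}$ for all large $n$. For those $n$, (14) gives

$$\sum_i\Lambda_i\big(t_{m_i}^{(n)}z^\tau G_n-U_{m_i}^{(n)}\big)=\mathbf H_n^T\sum_i\Lambda_i\mathbf p_{m_i}^{(n)}\equiv0\pmod{z^T}.$$

Let $n\to\infty$, using (13), and then let $T\to\infty$. This proves (15).

The series $\mathbf p_m$, $U_m$ and $G_\infty$ converge in the unit disk. Substitute $z=(s-1)/(s+1)$ and regard them as functions on $\Pi=\{\operatorname{Re}s\ge1\}$. Then $G_\infty=e^{\beta s}$ and $1-|z|^2\ge4/|s+1|^2$. A geometric series bounds each entry of $\mathbf p_m$. The Cauchy–Schwarz inequality, with $\sum_k(k+1)^3x^k\le6/(1-x)^4$, bounds $U_m$. We obtain

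$$|p_{m,a}|\le|s+1|^2,\qquad|U_m|\le\|U_m\|_*\,|s+1|^4\qquad\text{on }\Pi. \tag{16}$$

Let $r\le N$ be the dimension of the span of all the $\mathbf p_m$ over the field of formal Laurent series. If $r=0$, then (15) gives $t_1z^\tau e^{\beta s}=U_1$, which contradicts (16) as $s\to+\infty$. So $r\ge1$.

Choose $r$ coordinates such that projection onto them is injective on the span. Let $\Delta(m_1,\dots,m_r)$ be the determinant of the projections of $\mathbf p_{m_1},\dots,\mathbf p_{m_r}$. At least one of these determinants is not identically zero.

Given $m_0,\dots,m_r$, let $\Delta_i$ be the determinant obtained by omitting $m_i$. Cramer's rule gives $\sum_{i=0}^r(-1)^i\Delta_i\mathbf p_{m_i}=\mathbf 0$ in the chosen coordinates, and hence in all coordinates. By (15),

$$z^\tau e^{\beta s}\sum_{i=0}^r(-1)^it_{m_i}\Delta_i=\sum_{i=0}^r(-1)^i\Delta_iU_{m_i}. \tag{17}$$

### D. All the Determinants Vanish

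We show by induction that, for $\mu=0,\beta,2\beta,\dots$ and all $m_1,\dots,m_r$,

$$\big|e^{\mu(s-1)}\Delta(m_1,\dots,m_r)\big|\le r!\,|s+1|^{2r}\qquad\text{on }\Pi. \tag{18}$$

For $\mu=0$ this follows from (16). Assume it holds for some $\mu$, and put

$$F=\Delta_0+\sum_{i=1}^r(-1)^i\frac{t_{m_i}}{t_{m_0}}\Delta_i,\qquad \phi(s)=\frac{e^{(\mu+\beta)(s-1)}F(s)}{(s+1)^{2r}} .$$

By (16), (17) and the induction hypothesis, $z^\tau\phi$ has at most polynomial growth on $\Pi$. The same is true of $\phi$, because $|z|\ge\frac13$ when $|s-1|\ge1$.

On the line $\operatorname{Re}s=1$ the exponential factor has modulus one. The case $\mu=0$ of (18) therefore gives

$$|\phi|\le r!\Big(1+\sum_{i=1}^r\frac{t_{m_i}}{t_{m_0}}\Big)$$

on that line. By the Phragmén–Lindelöf principle (A4), the same bound holds throughout $\Pi$. Notice that it no longer involves the norms $\|U_{m_i}\|_*$.

Now keep $m_1,\dots,m_r$ fixed and let $m_0\to\infty$. Then $t_{m_0}\to\infty$, while every $\Delta_i$ obeys (18) with $\mu=0$. Hence $F\to\Delta(m_1,\dots,m_r)$ pointwise, and (18) follows for $\mu+\beta$.

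Letting $\mu\to\infty$ in (18) shows that every determinant vanishes for $\operatorname{Re}s>1$, and hence identically. This is the desired contradiction. ∎

## IX. Proofs of Lemma 1 and Theorem 2

### A. Proof of Lemma 1

Translate so that $c=0$, and put

$$\psi(x)=\mathrm E(v-x)_+,\qquad\Psi(x)=\mathrm E(v-x)_+^2=2\int_x^\infty\psi .$$

By (A1), $\psi$ is log-concave. Its derivative is $-\Pr(v>x)$. We may assume $\Psi(0)>0$.

Let $h>0$, and suppose $\Psi(x+h)=e^{-s}\Psi(x)>0$. We claim that

$$2h\,\psi(x+h/2)\ge se^{-s/2}\,\Psi(x), \tag{19}$$

$$2h\,\psi(x)-h^2\Pr(v>x)\ge(s-s^2/2)\,\Psi(x)\qquad\text{if }s\le1. \tag{20}$$

To prove (19), let $m=x+h/2$ and $\sigma=-h\psi'(m)/\psi(m)>0$. Log-concavity gives $\psi(y)\le\psi(m)e^{-\sigma(y-m)/h}$. Integrating over $[x+h,\infty)$ and over $[x,x+h]$ gives, respectively,

$$e^{-s}\Psi(x)\le2h\psi(m)\frac{e^{-\sigma/2}}{\sigma},\qquad(1-e^{-s})\Psi(x)\le2h\psi(m)\frac{2\sinh(\sigma/2)}{\sigma}.$$

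The first bound decreases in $\sigma$, and the second increases. We may therefore replace $\sigma$ by $s$ in the first if $\sigma\ge s$, and in the second if $\sigma\le s$. Either replacement yields (19).

To prove (20), let instead $\sigma=-h\psi'(x)/\psi(x)>0$. Log-concavity gives $\psi(y+h)\le e^{-\sigma}\psi(y)$ for $y\ge x$. Integrating shows that $\sigma\le s$. The tangent bound at $x$ gives
$$(1-e^{-s})\Psi(x)\le2h\psi(x)\,\frac{1-e^{-\sigma}}{\sigma}.$$
The left-hand side of (20) equals $2h\psi(x)(1-\sigma/2)$. It is therefore at least $(1-e^{-s})\Psi(x)\chi(\sigma)$, where

$$\chi(\sigma)=\frac{\sigma-\sigma^2/2}{1-e^{-\sigma}}=\frac{\int_0^\sigma(1-y)\,dy}{\int_0^\sigma e^{-y}\,dy}.$$

The ratio $(1-y)e^y$ of the two integrands decreases for $y\ge0$. Hence $\chi(\sigma)\ge\chi(s)$, which proves (20).

Now define $c_i\ge0$ by $\Psi(c_i)=e^{-u_i}\Psi(0)$. For every $x$,

$$\min_i(x-c_i)^2=x^2-(2c_1x-c_1^2)-2\sum_{i<n}(c_{i+1}-c_i)\Big(x-\frac{c_i+c_{i+1}}2\Big)_+ . \tag{21}$$

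Take the expectation of (21) over $\{v>0\}$. Apply (20) to $[0,c_1]$ when $c_1>0$, and apply (19) to each $[c_i,c_{i+1}]$. The result is at most $\Psi(0)$ times

$$1-u_1+\frac{u_1^2}2-\sum_{i<n}(u_{i+1}-u_i)e^{-(u_i+u_{i+1})/2}. \tag{22}$$

Integrating (21), with $u_i$ in place of $c_i$, against $\frac12e^{-x}$ on $(0,\infty)$ shows that (22) equals $\Phi(\mathbf u)$. ∎

### B. Proof of Theorem 2

By (A2), the density $\frac12e^{-|x|}$ has a unique optimal $N$-point codebook. The codebook is therefore symmetric, say $\{\pm u_i\}$. This density has variance $2$, so $\delta_N=\Phi(\mathbf u)$.

If $N$ is odd, then $u_1=0$. If $N$ is even, then $u_1$ is the mean of a unit exponential variable conditioned on an interval starting at $0$, so $u_1\le1$.

We may assume that $v$ has a density and mean zero. Apply Lemma 1 with $c=0$ to $v$ and to $-v$. The two resulting codebooks together have at most $N$ points, because they share the origin when $N$ is odd. Their errors add up to at most $\Phi(\mathbf u)\,\mathrm Ev^2$. This proves the first inequality in (7).

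For the second inequality we construct codebooks. If $u_1=0$ and $s+\mathbf u$ denotes the shifted vector, (22) gives

$$\Phi(0,s+\mathbf u)=1-se^{-s/2}-e^{-s}\big(1-\Phi(\mathbf u)\big), \tag{23}$$

$$\Phi(s+\mathbf u)=1-s+\tfrac12s^2-e^{-s}\big(1-\Phi(\mathbf u)\big). \tag{24}$$

We claim that for each $n$ some $n$-point vector $\mathbf u$ with $u_1=0$ satisfies

$$\Phi(\mathbf u)\le\frac{9n-1}{8n^3}=\frac9{8n^2}\Big(1-\frac1{9n}\Big). \tag{25}$$

For $n=1$ both sides equal $1$. For the induction step, choose $s$ with $e^{-s/3}=n/(n+1)$, and put $y=s/6$. Use the identity $\sinh3y=3\sinh y+4\sinh^3y$ and the inequality $\operatorname{arsinh}x\ge x-x^3/6$, valid for $x\ge0$. They give

$$1-e^{-s}-se^{-s/2}=e^{-s/2}(2\sinh3y-6y)\le9e^{-s/2}\sinh^3y=\frac9{8(n+1)^3}.$$

By (23), the new vector has $\Phi\le\big(9+(9n-1)\big)/\big(8(n+1)^3\big)$, as required. This proves (25), and with it the bound for $N=2n-1$.

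For $N=2n$, put $M=2n+1$ and $s=3/M$, and let $\mathbf u$ satisfy (25). By (24), we have $\Phi(s+\mathbf u)\le s^2/2=9/(2M^2)$ provided that
$$1-(1-s)e^s\ge\Phi(\mathbf u).$$
For $n=1$ both sides equal $1$. For $n\ge2$, Jensen's inequality gives

$$1-(1-s)e^s=\int_0^sye^y\,dy\ge\frac{s^2}2e^{2s/3}=\frac9{8n^2}\Big(1-\frac1M\Big)^2e^{2/M}\ge\frac9{8n^2}\Big(1-\frac1{2nM}\Big).$$

The last step uses $2\ln(1-x)+2x\ge-x^2/(1-x)$ at $x=1/M$. Since $2M\ge9$, comparison with (25) completes the proof. ∎

## X. Proof of Lemma 2

We first express the cost of the Gaussian test channel as an affine function of the error covariance. We then show that quantization does at least as well at each step. This is the policy-improvement argument of dynamic programming. The preservation of log-concavity is the idea used in [10] for first-order systems.

### A. A Gaussian Reference System

In this subsection only, let $\zeta_k$ and $\eta_k$ be independent standard Gaussian variables. Write $B=\sum_ib_iz^i$, and put

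$$\mathbf b_k=(b_{k-1},\dots,b_0)^T,\qquad\mathbf g_k=(g_{k-1},\dots,g_0)^T,\qquad u_k=\mathbf b_k^T\zeta^k+\eta_k .$$

Let $Q_k=\operatorname{Cov}(\zeta^k\mid u^k)$, with $Q_0$ the empty matrix. Put $D'=\|G-\Omega B\|^2+\|\Omega\|^2$. Filtering $u$ by $\Omega$ gives an estimate of $\mathbf g_k^T\zeta^k$ whose error is a partial sum of the series defining $D'$. Hence

$$\mathbf g_k^TQ_k\mathbf g_k\le D'. \tag{26}$$

The stationary process $\sum_{i\ge0}b_i\zeta_{k-i}+\eta_k$ has prediction error $K$, by (A3). Conditioning also on $\zeta_i,\eta_i$ for $i\le0$ can only reduce this error, and turns it into $\operatorname{Var}(u_k\mid u^{k-1})$. Hence

$$1+\mathbf b_k^T(Q_{k-1}\oplus1)\mathbf b_k\le K. \tag{27}$$

For a matrix $Q\succeq0$ of order $k-1$, write

$$P=Q\oplus1,\qquad\tilde P=\frac{Q}{1-\kappa_1}\oplus\frac1{1-\kappa_0},\qquad\hat P=(1-\kappa_1)Q\oplus(1-\kappa_0).$$

Let $\mathbf l_k$ be the Kalman gain of the reference system at time $k$. It is a fixed vector. Define

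$$T_k(Q)=(I-\mathbf l_k\mathbf b_k^T)P(I-\mathbf l_k\mathbf b_k^T)^T+\big[\mathbf b_k^T(\tilde P-P)\mathbf b_k\big]\mathbf l_k\mathbf l_k^T .$$

This map is affine and order-preserving. At $Q=Q_{k-1}$ the bracket is at most $1$, by (9) and (27). With the bracket replaced by $1$, the expression is the Kalman update $Q_k$. Thus $T_k(Q_{k-1})\preceq Q_k$.

Starting from $V_{n+1}=0$, define backwards

$$L_k(X)=\mathbf g_k^TX\mathbf g_k+V_{k+1}(X),\qquad V_k=L_k\circ T_k .$$

These functions are affine and order-preserving. In particular, $L_k(X)=\operatorname{tr}(M_kX)+\text{const}$ for some $M_k\succeq0$. By (26),
$$V_k(Q_{k-1})\le L_k(Q_k)\le D'+V_{k+1}(Q_k).$$
The constant $V_1$ therefore satisfies

$$V_1\le nD' . \tag{28}$$

### B. The Code

At time $k$, the encoder forms $v_k=\mathbf c_k^T\xi^k$, where $\mathbf c_k=M_k\mathbf l_k$. It takes an optimal $N$-point codebook for the conditional law of $v_k$ given $q^{k-1}$, and sends the index $q_k$ of the nearest point. The decoder outputs $y_k=\mathbf g_k^T\mathrm E[\xi^k\mid q^k]$. Let $\Sigma_k=\operatorname{Cov}(\xi^k\mid q^k)$.

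Fix a history $q^{k-1}$ of positive probability and condition on it. The quantizer cells are intervals, so this history restricts $\xi^{k-1}$ to a convex set. The conditional density of $\xi^{k-1}$ is therefore log-concave. Also, $\xi_k$ is independent of $\xi^{k-1}$ and keeps its law. By (A1), $v_k$ has the form required in (8).

Take $Q=\Sigma_{k-1}$, so that $P$ is the conditional covariance of $\xi^k$. Drop the index $k$ from $\mathbf b,\mathbf c,\mathbf l$ and $M$, and put
$$\mathbf d=\mathrm E[\xi^k\mid q^k]-\mathrm E[\xi^k\mid q^{k-1}].$$
The law of total variance and (8) give

$$\mathrm E(\mathbf c^T\mathbf d)^2\ge\mathbf c^TP\mathbf c-e_N(v_k)\ge\mathbf c^T\hat P\mathbf c .$$

Let $m=\mathbf l^TM\mathbf l$, and suppose first that $m>0$. The Cauchy–Schwarz inequality gives $(\mathbf c^T\mathbf d)^2\le m\,\mathbf d^TM\mathbf d$. Consequently,

$$\operatorname{tr}(MP)-\mathrm E\operatorname{tr}(M\Sigma_k)=\mathrm E\,\mathbf d^TM\mathbf d\ge\frac{\mathbf c^T\hat P\mathbf c}{m}\ge2\mathbf b^TP\mathbf c-m\,\mathbf b^T\tilde P\mathbf b .$$

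The last step completes a square in each of the two diagonal blocks. If $m=0$, then $\mathbf c=\mathbf 0$, and the inequality between the two ends is immediate.

Expanding $T_k$ shows that the right-hand end equals $\operatorname{tr}(MP)-\operatorname{tr}(MT_k(Q))$. We have thus proved

$$\mathrm E\big[L_k(\Sigma_k)\mid q^{k-1}\big]\le V_k(\Sigma_{k-1}).$$

Take expectations and sum over $k$. The terms $\mathrm EV_k(\Sigma_{k-1})$ telescope, and (28) gives $\sum_k\mathrm E\,\mathbf g_k^T\Sigma_k\mathbf g_k\le nD'$.

Finally, $x_k-\mathbf g_k^T\xi^k$ is independent of $\xi^n$, with mean zero and variance $\sum_{i\ge k}g_i^2$. Adding these variances gives (10). ∎

## XI. Proof of Theorem 4

By (5) and (A2), $\liminf_NN^2D_N\ge g_0^2J$.

For the upper bound, fix $\eta>0$. We first find a constant $C$ such that, for all large $N$, (8) holds with

$$\kappa_0=(J+\eta)/N^2,\qquad\kappa_1=C/N^2 . \tag{29}$$

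If $a=0$, Theorem 2 suffices as soon as $C\ge\frac92$. Otherwise we scale and translate so that $v=\xi+r$ with $\mathrm Er=0$. Put $\sigma^2=\operatorname{Var}(r)$.

Choose $\gamma\in(0,\frac13)$ with $J/(1-3\gamma)^2<J+\eta/2$, and let $n=\lfloor\gamma N\rfloor$. For $L>0$, form a codebook from:

- an optimal $(N-3n)$-point codebook for $\xi$;
- the midpoints of $n$ equal subintervals of $[-L,L]$;
- $n$ points for each of the tails $v>L$ and $v<-L$, supplied by Lemma 1 and (25).

On $[-L,L]$, the squared distance to the first two sets of points is at most $L^2/n^2$. Also, $(|v|-L)_+\le(|\xi|-L)_++|r|$. If $f_v$ denotes the density of $v$, it follows that

$$e_N(v)\le e_{N-3n}(\xi)+\frac1{n^2}\Big[L^2\|f_v-f\|_1+\tfrac94\,\mathrm E(|\xi|-L)_+^2+\tfrac94\sigma^2\Big].$$

For all large $N$ we have $N^2e_{N-3n}(\xi)\le J+\eta/2$ and $N/n\le2/\gamma$. Moreover,
$$\|f_v-f\|_1\le\mathrm E\|f(\cdot-r)-f\|_1 .$$
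This tends to zero as $\sigma\to0$, uniformly over the law of $r$, by Chebyshev's inequality and the continuity of translation in $L^1$.

We can therefore choose first $L$, and then $\sigma_0>0$, so that the bracket is at most $\gamma^2\eta/8$ whenever $\sigma\le\sigma_0$. In that case $N^2e_N(v)\le J+\eta$. If instead $\sigma>\sigma_0$, Theorem 2 gives
$$N^2e_N(v)\le\tfrac92(1+\sigma^2)\le C\sigma^2,\qquad C=\tfrac92(1+\sigma_0^{-2}).$$
This establishes (8) with the constants (29).

Now put $D=(J+2\eta)g_0^2/N^2$, $\Omega=\sqrt D$ and $B=G/\sqrt D$. After multiplication by $N^2D$, condition (9) becomes

$$\frac{(J+\eta)g_0^2}{1-\kappa_0}+\frac{C}{1-\kappa_1}\Big(e^{\langle\ln(S+D)\rangle}-D-g_0^2\Big)\le(J+2\eta)g_0^2 .$$

The left-hand side tends to $(J+\eta)g_0^2$, so the condition holds for all large $N$. Lemma 2 and concatenation then give $D_N\le D$. Since $\eta$ is arbitrary, $N^2D_N\to g_0^2J$.

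It follows that the least $N$ attaining a distortion $D$ satisfies $N^2D\to g_0^2J$ as $D\to0$. Together with (4), this gives the second limit. ∎

## Appendix

**(A1) Log-concavity** [14]. Marginals and convolutions of log-concave functions are log-concave. In particular, a linear functional of a vector with a log-concave density is log-concave. If $v$ has a log-concave density, then the function $x\mapsto\mathrm E(v-x)_+$ is log-concave.

**(A2) Scalar quantization** [15], [16, Secs. 4–6]. A variable with finite variance has an optimal $N$-point codebook. If it has a log-concave density $f$, this codebook is unique, its points are the centroids of their cells, and $N^2e_N\to\frac1{12}(\int f^{1/3})^3$.

**(A3) Spectral factorization** [17]. An integrable, even spectral density $S$ with $\langle\ln S\rangle>-\infty$ equals $|G|^2$ for an outer $G\in H^2$. The one-step linear prediction error is $G(0)^2=\exp\langle\ln S\rangle$. Polynomial multiples of $G$ are dense in $H^2$. If $S$ is bounded away from zero, then $1/G$ is bounded in the disk.

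**(A4) Phragmén–Lindelöf principle** [18]. Let $\phi$ be analytic on a closed half-plane and of at most polynomial growth there. If $|\phi|\le A$ on the boundary line, then $|\phi|\le A$ on the half-plane.

## References

[1] M. S. Derpich and J. Østergaard, "Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, pp. 3131–3152, 2012; arXiv:1001.4181.

[2] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[3] T. Linder and R. Zamir, "Causal coding of stationary sources and individual sequences with high resolution," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, pp. 662–680, 2006.

[4] T. Tanaka, K. H. Johansson, T. Oechtering, H. Sandberg and M. Skoglund, "Rate of prefix-free codes in LQG control systems," arXiv:1604.01227.

[5] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," arXiv:1612.02126.

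[6] T. C. Cuvelier, T. Tanaka and R. W. Heath Jr., "Time-invariant prefix coding for LQG control," arXiv:2204.00588.

[7] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[8] V. Kostina, Y. Peres, G. Ranade and M. Sellke, "Exact minimum number of bits to stabilize a linear system," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[9] P. A. Stavrou and J. Østergaard, "Fixed-rate zero-delay source coding for stationary vector-valued Gauss-Markov sources," in *Proc. Data Compression Conf.*, 2018, pp. 257–266.

[10] A. Khina, Y. Nakahira, Y. Su, H. Yıldız and B. Hassibi, "Algorithms for optimal control with fixed-rate feedback," arXiv:1809.04917.

[11] H. Hedenmalm, B. Korenblum and K. Zhu, *Theory of Bergman Spaces*. Springer, 2000.

[12] G. J. Sullivan, "Efficient scalar quantization of exponential and Laplacian random variables," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

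[13] N. S. Jayant and P. Noll, *Digital Coding of Waveforms*. Prentice-Hall, 1984.

[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[15] A. V. Trushkin, "Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[16] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[17] K. Hoffman, *Banach Spaces of Analytic Functions*. Prentice-Hall, 1962.

[18] E. C. Titchmarsh, *The Theory of Functions*, 2nd ed. Oxford Univ. Press, 1939.
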